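# Convergence properties of Adam with Euclidean projection, with application to stable Minimal Gated Unit networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we examine a recent method for training stable Minimal Gated Unit (MGU) networks: an Adam step followed by a Euclidean projection onto a convex set of stable parameters. The projection ignores Adam's metric, so the method need not solve the constrained problem. We determine exactly when it does. With full-batch gradients, vanishing non-summable learning rates and a positive constant $\varepsilon$ in Adam's denominator, the method minimizes every smooth convex loss over a compact convex set if and only if the set is a bisubmodular polytope. On these sets, and for small learning rates, we also bound the stationarity error of smooth non-convex losses. The infinity-norm balls used for MGU networks belong to this class, whereas spectral-norm balls of size at least two do not. On every bisubmodular polytope other than a box, the worst-case rate is slower than the box rate by a factor of order $1+G/\varepsilon$, where $G$ bounds the gradient. With two mini-batches the method can fail on each of these polytopes, and we construct an MGU identification problem on which it stays forever at a non-stationary point.

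## 1 Introduction

Gated *Recurrent Neural Networks (RNNs)* used in control are often required to have *Input-to-State Stability (ISS)* or its incremental version (δISS). Sufficient conditions on the weights are known for the main architectures [1, 3, 4]. They can be promoted by a penalty, or enforced by projecting the weights after each update [5, 6].

For *Minimal Gated Unit (MGU)* networks [2], De Carli, Previtali, Mazzoleni and Previdi [1] propose a *Projected Gradient-based optimization Method (PGM)*. In their experiments, it takes a step of Adam [7] and then projects each row of a recurrent matrix onto an $\ell_1$ ball in the Euclidean distance. They report a marked loss of accuracy and suggest that the projection restricts the search space too much.

However, there is a prior question: *does this iteration minimize the loss over its feasible set?* Adam rescales each coordinate of the gradient, which changes the points that a Euclidean projection leaves at rest. Diagonal scaling is harmless for bound constraints [8]. On other sets, the standard theory projects in the metric of the optimizer [9–13], and [11] warns that ignoring the metric gives feasible but non-optimal results.

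The feasible set of [1] turns out to be an exception, because minimizing a linear function over it requires only the *signs and the order of the magnitudes* of the coefficients. This is the classical greedy property of *bisubmodular polytopes* [14–16]. The closest characterization we know is that of Schoot Uiterkamp [17], who identifies such polytopes through simultaneous optimization and majorization. We know of no earlier characterization of the sets on which Adam can be combined with a Euclidean projection.

### 1.1 Contributions

1. We prove that the full-batch PGM with vanishing non-summable learning rates minimizes every smooth convex loss over a compact convex set *if and only if* the set is a bisubmodular polytope (Theorem 2).
2. On these sets, we bound the full-batch stationarity error for smooth *non-convex* losses, for all momentum parameters and small learning rates (Theorem 1). The bound covers the ISS set of [1] and convex sets of δISS networks. It is *tight within a factor of ten* on every bisubmodular polytope other than a box (Theorem 3).
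3. We show that two *mini-batches* can destroy convergence on every compact convex set other than a box (Theorem 4), and we exhibit such a failure for the training loss of an MGU network (Proposition 4).

### 1.2 Paper organization

Section 2 states the problem, and Section 3 describes the feasible sets. Section 4 gives the full-batch results. Section 5 allows mini-batches, Section 6 works out two examples, and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries and problem statement

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the vector or induced $p$-norm, $\circ$ for the Hadamard product and $\mathbf e_i$ for the coordinate vectors. Scalar functions and divisions act component-wise. A *box* is a product of closed intervals. A loss is *smooth* if its gradient is Lipschitz on the feasible set.

Throughout, $C\subseteq\mathbb R^n$ is non-empty, closed and convex, $\Pi$ is the Euclidean projection onto $C$, and
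$$M(q):=\arg\min_{\theta\in C}\langle q,\theta\rangle .$$
The graph of $M$ is closed, and
$$y=\Pi(x)\iff y\in M(y-x). \tag{1}$$
If $C$ is compact, then $M(q)$ is a singleton for a dense set of vectors $q$. Moreover, each $M(q)$ is the closed convex hull of the limits of these singletons along sequences tending to $q$ [19, Theorems 25.5 and 25.6, applied to the support function].

### 2.2 Problem statement

We wish to minimize a loss $J$ over $C$. Fix $\beta_1,\beta_2\in[0,1)$, $\varepsilon>0$, learning rates $\eta_k>0$ and $\theta_0\in C$. Let $g_k$ be the gradient used at iteration $k\geq1$. In the *full-batch* case, $g_k=\nabla J(\theta_{k-1})$. With the weights $w_{k,j}(b):=b^{k-j}/\sum_{l=0}^{k-1}b^l$, the PGM with bias-corrected Adam steps is
$$
\begin{aligned}
m_k&=\sum_{j=1}^k w_{k,j}(\beta_1)\,g_j, & v_k&=\sum_{j=1}^k w_{k,j}(\beta_2)\,g_j\circ g_j,\\
p_k&=\frac{m_k}{\sqrt{v_k}+\varepsilon}, & \theta_k&=\Pi(\theta_{k-1}-\eta_kp_k).
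\end{aligned}\tag{2}
$$
We set
$$\beta:=\max\{\beta_1,\sqrt{\beta_2}\},\qquad T_N:=\sum_{k=1}^N\eta_k,\qquad \psi(t):=\frac{t}{|t|+\varepsilon}.$$
A constant gradient $g$ gives $p_k=\psi(g)$. The *stationarity error* at $\theta\in C$ is
$$s(\theta):=\min\{\|\nabla J(\theta)-q\|:\ \theta\in M(q)\}.$$
It vanishes exactly at the first-order stationary points of $J$ on $C$. Our problem is to find the sets $C$ on which (2) can be trusted to approach such points.

## 3 Feasible sets for MGU networks

An MGU layer with input $u_t$, state $h_t\in\mathbb R^{n_h}$ and sigmoid $\sigma$ is
$$
\begin{aligned}
f_t&=\sigma(W_fu_t+R_fh_t+b_f),\\
h_{t+1}&=(1-f_t)\circ h_t+f_t\circ\tanh\big(W_{\tilde h}u_t+R_{\tilde h}(f_t\circ h_t)+b_{\tilde h}\big).
\end{aligned}
$$
Layers may be stacked, and the last one gives the output $y_t=W_yh_{t+1}+b_y$. The loss is the Mean Squared Error (MSE) of the output.

We use two results of [1], which assume inputs and initial states in the unit cube. First, for $\rho\in(0,1)$, every network in
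$$\mathcal F:=\{\theta:\ \|R_{\tilde h}\|_\infty\le\rho\text{ in every layer}\}$$
is ISS [1, Proposition 4]. This is the set onto which [1] projects.

Second, choose positive radii for each layer, and let $\mathcal F_\delta$ be defined by
$$\|[W_f\ R_f\ b_f]\|_\infty\le c_f,\quad \|R_f\|_\infty\le r_f,\quad \|[W_{\tilde h}\ R_{\tilde h}\ b_{\tilde h}]\|_\infty\le c_h,\quad \|R_{\tilde h}\|_\infty\le r_h .$$
By [1, Theorem 4], every network in $\mathcal F_\delta$ is δISS if, in each layer,
$$\sigma(c_f)+\sigma(c_f)^2r_h+\tfrac14r_f\big(\sigma(c_f)r_h+\tanh c_h+1\big)<1. \tag{3}$$
The non-convex δISS region of [1] is the union of these convex sets.

**Definition 1.** A *bisubmodular polytope* is a polytope whose edges are all parallel to vectors $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$.

This agrees with the usual definition by bisubmodular inequalities [16, Proposition 2.6 and Theorem 5.2]. Examples include bounded boxes, probability simplices, $\ell_1$ balls and their products.

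**Definition 2.** The set $C$ is *ordinal* if $M(q)\subseteq M(\varphi(q))$ for every $q\in\mathbb R^n$ and every odd non-decreasing $\varphi:\mathbb R\to\mathbb R$.

**Proposition 1.** *Let $C$ be compact and fix $\varepsilon>0$. The following are equivalent:*

*(a) $C$ is a bisubmodular polytope;*

*(b) $C$ is ordinal;*

*(c) $M(g)\cap M(\psi(g))\neq\emptyset$ for every $g\in\mathbb R^n$.*

The equivalence of (a) and (b) is essentially the greedy property [14]. The new implication is from (c) to (a): compatibility with the single function $\psi$ already forces a convex set to be a polytope of this kind.

**Proposition 2.** *The sets $\mathcal F$ and $\mathcal F_\delta$ are ordinal, and remain so if their unconstrained parameters are confined to a box. For $n_h\ge2$ and $1<p<\infty$, the ball $\{R\in\mathbb R^{n_h\times n_h}:\|R\|_p\le\rho\}$ is not a bisubmodular polytope. Neither is the Frobenius ball.*

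## 4 Convergence properties of the PGM

### 4.1 Convergence on ordinal sets

**Theorem 1 (Stationarity bound).** *Consider the full-batch PGM on an ordinal set $C$. Suppose that, on a convex set containing the iterates, $\nabla J$ is $L$-Lipschitz and $\|\nabla J\|_\infty\le G$. If*
$$\eta_k\le\bar\eta:=\frac{(1-\beta)\varepsilon}{16L\sqrt n}\qquad\text{for all }k,$$
*then, for every $N$,*
$$\sum_{k=1}^N\eta_k\,s(\theta_k)^2\le5\Lambda\big(J(\theta_0)-J(\theta_N)\big),\qquad \Lambda:=\frac{(G+\varepsilon)^2}{\varepsilon}. \tag{4}$$
*If $C$ is a box, $\Lambda$ can be replaced by $G+\varepsilon$.*

**Remark 1.** The threshold $\bar\eta$ is very small for the customary $\varepsilon=10^{-8}$. A restriction proportional to $\varepsilon/L$ also appears for metric projections [12, Theorem 1], and it arises even without constraints. For $\beta_1=\beta_2=0$ and $J=L\theta^2/2$, the minimizer is unstable at any constant learning rate above $2\varepsilon/L$.

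**Corollary 1 (MGU training).** *Let $C$ be $\mathcal F$, or $\mathcal F_\delta$ under (3), with the unconstrained parameters confined to a bounded box. Apply the full-batch PGM to the MSE of any finite dataset, with a sufficiently small constant learning rate. Then every iterate is ISS, respectively δISS, and every limit point is stationary for the MSE on $C$.*

### 4.2 Characterization of the admissible sets

**Theorem 2 (Dichotomy).** *Let $C$ be compact, fix $\varepsilon>0$, and consider the full-batch PGM with $\sum_k\eta_k=\infty$.*

*(i) Suppose that $C$ is a bisubmodular polytope and $\eta_k\to0$. For every smooth $J$ and all $\beta_1,\beta_2,\theta_0$, the values $J(\theta_k)$ converge and $\liminf_k s(\theta_k)=0$. If $J$ is convex, then $J(\theta_k)\to\min_CJ$.*

*(ii) Suppose that $C$ is not a bisubmodular polytope. Then there is a loss $J(\theta)=\frac\mu2\|\theta-\theta^\circ\|^2$, with $\mu>0$, such that $J(\theta_k)\not\to\min_CJ$ for all $\beta_1,\beta_2,\theta_0$ and all non-summable learning rates.*

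In [1], the infinity norm is chosen for convenience. Theorem 2 and Proposition 2 show that the validity of the PGM depends on this choice: with the spectral norm, it fails already on a least-squares loss.

### 4.3 Tightness of the rate

**Theorem 3 (Slowdown).** *Let $C$ be a bisubmodular polytope that is not a box. There are $\theta_0\in C$ and $\ell>0$ with the following property. For all $G,\varepsilon>0$, there is a linear loss with $\|\nabla J\|_\infty=G$ for which the full-batch PGM satisfies*
$$\min_{k\le N}s(\theta_k)\ge\frac G{\sqrt8},\qquad \sum_{k=1}^N\eta_k\,s(\theta_k)^2\ge\frac\Lambda2\big(J(\theta_0)-J(\theta_N)\big)$$
*whenever $T_N\le2\ell G/\varepsilon$. This holds for all $\beta_1,\beta_2$ and all learning rates.*

Compact convex sets thus fall into three classes.

| Feasible set | Best constant in place of $5\Lambda$ in (4) |
|---|---|
| Box | at most $5(G+\varepsilon)$ |
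| Other bisubmodular polytope | between $\frac12(G+\varepsilon)^2/\varepsilon$ and $5(G+\varepsilon)^2/\varepsilon$ |
| Any other set | none: the method fails on some least-squares loss |

## 5 Training of MGU networks with mini-batches

### 5.1 Stalling of saturated rows

Adam is often close to sign descent [18]. On the boundary of an $\ell_1$ ball, an outward sign step increases every magnitude by the same amount, and the projection removes exactly that amount. The next result quantifies this cancellation. It holds for any gradient sequence, so it allows mini-batches, dropout and penalties.

**Proposition 3.** *Apply (2) on $\mathcal F$. Let $\omega_k$ be one row of $R_{\tilde h}$ at iteration $k$, and let $g_k$ denote the corresponding part of the gradient. Suppose that $\|\omega_0\|_1=\rho$. Suppose also that, for some $\chi\in\{\pm1\}^{n_h}$ and $\gamma>0$, we have $\chi_i\omega_{0,i}\ge0$ and $\chi_ig_{k,i}\le-\gamma$ for all $i$ and all $k\le N$. Then*
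$$\|\omega_N-\omega_0\|\le\frac{\varepsilon\sqrt{n_h}}{\gamma}\,T_N+\frac{2\max_{k\le N}\eta_k}{(1-\beta)\gamma}\sum_{k<N}\|g_{k+1}-g_k\|.$$

Up to a term of order $\varepsilon$, such a row responds only to *changes* in its gradient. In control terms, the optimizer has lost its integral action.

### 5.2 Failure with two mini-batches

Now let $J$ be the average of two mini-batch losses. Each epoch uses both once, in either order.

**Theorem 4.** *Let $C$ be compact and not a box, and fix $\varepsilon>0$. There are two linear mini-batch losses such that $J(\theta_k)\not\to\min_CJ$ for all $\beta_1,\beta_2,\theta_0$, all orders of the mini-batches, and all non-increasing non-summable learning rates.*

Adam with mini-batches can also fail on an interval, on problems chosen as a function of $\beta_1,\beta_2$ [10]. In Theorem 4, a single problem defeats all values of these parameters. The projection can also halt the training of an actual MGU network.

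**Proposition 4.** *Consider one MGU layer with two inputs, two hidden units, one output and $h_0=0$. Use the MSE without dropout, $C=\mathcal F$, and $(\beta_1,\beta_2)=(0.9,0.999)$. There is a δISS network $\theta_0\in\mathcal F$ such that, for all $\varepsilon,S>0$, some dataset with two mini-batches of equal size has these properties:*

*(i) $s(\theta_0)\ge S$;*

*(ii) if the first iteration uses the first mini-batch, then $\theta_k=\theta_0$ for all $k$, whatever the learning rates and the later orders.*

*The inputs lie in $[-1,1]^2$. The output samples lie in $[-1,1]$ if $S$ and $\varepsilon$ are small enough.*

## 6 Worked examples

Both examples are computed in closed form.

**One row of $\mathcal F$.** Take $\rho=0.99$ and $\eta_k=10^{-3}$, the radius and base learning rate of [1], with $\varepsilon=10^{-8}$. Start a row at $(\rho,0)$ under the constant gradient $(-G/2,-G)$, with $G=10^{-2}$. As in the proof of Theorem 3, each entry moves by about $\eta_k\varepsilon/(2G)$ per iteration. Reaching the minimizer $(0,\rho)$ takes about $2\times10^9$ iterations.

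Now give both entries the denominator $\max_i\sqrt{v_{k,i}}+\varepsilon$. The same motion takes about $4\times10^3$ iterations. With one denominator per row, the row-wise Euclidean projection coincides with the metric projection of [9], so this remedy needs no new projection routine.

**A Euclidean ball.** On the unit ball, start at the origin under the constant gradient $g=-(1,\sqrt\varepsilon,\dots,\sqrt\varepsilon)$. The iterates follow the ray through $-\psi(g)$ and stop on the sphere. As $\varepsilon\to0$, the final value of $\langle g,\theta\rangle$ tends to $-1/\sqrt n$, while the minimum tends to $-1$.

## 7 Conclusion

Among compact convex sets, full-batch Adam with Euclidean projection and vanishing non-summable learning rates is valid exactly on bisubmodular polytopes. This class contains the infinity-norm balls used for stable MGU networks. Outside boxes, the guarantee costs a factor of order $1+G/\varepsilon$ in the worst case and does not survive mini-batching.

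These results identify a way in which the PGM can lose accuracy even when its feasible set contains better models. We have not rerun the experiments of [1], and we do not claim that this mechanism caused the loss observed there.

## Appendix A. Proofs

**Two auxiliary facts.** Put $d_k:=\theta_{k-1}-\theta_k$ and $q_k:=p_k-d_k/\eta_k$. By (1), $\theta_k\in M(q_k)$. Define the vector
$$\delta_k:=|m_k-g_k|+\big|\sqrt{v_k}-|g_k|\big|.$$

*Fact 1.* For every gradient sequence,
$$\|\delta_k\|\le2\sum_{l<k}\beta^{k-l}\|g_{l+1}-g_l\|. \tag{A.1}$$
Indeed, $\sum_{j\le l}w_{k,j}(b)\le b^{k-l}$, and $g_k-g_j=\sum_{l<k}\mathbf 1_{\{j\le l\}}(g_{l+1}-g_l)$. The triangle inequalities in the weighted $\ell_1$ and $\ell_2$ norms over $j$ give, component-wise,
$$|m_k-g_k|\le\sum_{l<k}\beta_1^{k-l}|g_{l+1}-g_l|,\qquad \big|\sqrt{v_k}-|g_k|\big|\le\sum_{l<k}\beta_2^{(k-l)/2}|g_{l+1}-g_l|.$$

*Fact 2.* Suppose that $\theta_k\to\theta^*$, $T_N\to\infty$ and $(p_k)$ is bounded. Then $\theta^*\in M(\bar p)$ for every limit point $\bar p$ of $T_N^{-1}\sum_{k\le N}\eta_kp_k$.

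Indeed, for $y\in C$, the inclusion $\theta_k\in M(q_k)$ gives
$$2\eta_k\langle p_k,\theta_k-y\rangle\le2\langle d_k,\theta_k-y\rangle\le\|\theta_{k-1}-y\|^2-\|\theta_k-y\|^2.$$
Summing, dividing by $T_N$ and passing to the limit yields $\langle\bar p,\theta^*-y\rangle\le0$.

**Proof of Proposition 1.** *(a) implies (b).* A vertex belongs to $M(q)$ if and only if $\langle q,\alpha\rangle\ge0$ for every edge direction $\alpha$ leaving it. These inequalities have the form $\pm q_i\ge0$ or $\pm q_i\ge\pm q_j$, and odd non-decreasing functions preserve them. Since $M(q)$ is the convex hull of its vertices, (b) follows.

*(b) implies (c).* Take $\varphi=\psi$.

*(c) implies (a).* For $q\ne0$ and $0<t<1/\|q\|_\infty$, let
$$q(t):=\frac{q}{1-t|q|},\qquad\text{so that}\qquad \psi\big(\varepsilon t\,q(t)\big)=tq .$$
If $M(q)$ is a singleton, (c) gives $M(q)\subseteq M(q(t))$. The approximation property in Section 2.1, together with the closed graph and convex values of $M$, extends this inclusion to every $q\neq0$.

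Call $q$ *generic* if its entries are non-zero and have distinct magnitudes. For generic $q$, the rational functions $q_i/(1-t|q_i|)$ have distinct poles and are linearly independent. Hence the vectors $q(t)$ span $\mathbb R^n$. If $x,y\in M(q)$, then $x-y$ is orthogonal to every $q(t)$, so $x=y$. Thus $M(q)=\{x(q)\}$ for every generic $q$. By compactness, $x(\cdot)$ is continuous on the generic vectors.

For $x\in C$, consider the convex cone $K(x):=\{q':x\in M(q')\}$. The cone $K(x(q))$ contains all $q(t)$, so it has non-empty interior. The cones of distinct points have disjoint interiors, because $K(x)\cap K(y)\subseteq(x-y)^\perp$. Therefore $x(\cdot)$ takes countably many values. Being continuous, it is constant on each of the finitely many connected components of the generic vectors.

Generic vectors are dense, so $C$ has the same support function as the convex hull of these finitely many values. Hence $C$ is a polytope.

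Finally, let $\mathcal E$ be an edge. The vectors $q$ with $M(q)=\mathcal E$ form a non-empty relatively open subset of the hyperplane orthogonal to $\mathcal E$, and none of them is generic. That hyperplane must therefore be $\{q_i=0\}$ or $\{q_i=\pm q_j\}$ for some $i\neq j$. ∎

**Proof of Proposition 2.** Closed intervals, including $\mathbb R$, are ordinal, and so are products of ordinal sets. The constraints act on separate rows. It therefore suffices to treat
$$\{\omega:\ \|\omega\|_1\le c,\ \|\omega_I\|_1\le r\},$$
where $c,r>0$ and $I$ is a possibly empty set of indices.

By the Karush–Kuhn–Tucker conditions, a feasible $\omega$ belongs to $M(q)$ if and only if there are $0\le\tau\le\tau'$ such that:

- $\tau=0$ unless $\|\omega\|_1=c$, and $\tau'=\tau$ unless $\|\omega_I\|_1=r$;
- with $\tau_i=\tau'$ on $I$ and $\tau_i=\tau$ elsewhere, $|q_i|\le\tau_i$ for all $i$, and $q_i=-\tau_i\operatorname{sign}\omega_i$ whenever $\omega_i\ne0$.

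These conditions survive replacing $(q,\tau,\tau')$ by $(\varphi(q),\varphi(\tau),\varphi(\tau'))$.

For the negative statements, intersect the ball with the matrices supported on the first column. The section is an $\ell_p$ or $\ell_2$ ball of dimension at least two, which is not a polytope. ∎

**Proof of Theorem 1.** *Step 1: $p_k$ stays close to $\psi(g_k)$.* We show by induction that $\|\delta_k\|\le\varepsilon/8$ and $\|p_k\|_\infty<1$. If this holds before iteration $k$, non-expansiveness of $\Pi$ gives $\|d_l\|\le\bar\eta\sqrt n$ for $l<k$. Since $\|g_{l+1}-g_l\|\le L\|d_l\|$, (A.1) gives $\|\delta_k\|\le\varepsilon/8$. Then $|m_k|\le\sqrt{v_k}+\delta_k<\sqrt{v_k}+\varepsilon$, which completes the induction.

Let $r_k:=p_k-\psi(g_k)$. The identity
$$(|g_k|+\varepsilon)\circ r_k=m_k-g_k+p_k\circ(|g_k|-\sqrt{v_k})$$
gives
$$|r_k|\le\frac{\delta_k}{|g_k|+\varepsilon}. \tag{A.2}$$

*Step 2: descent.* Let $\varphi$ be the continuous odd function that equals $\psi^{-1}(t)=\varepsilon t/(1-|t|)$ for $|t|\le\psi(G)$ and has slope $\varepsilon$ elsewhere. Its slopes lie in $[\varepsilon,\Lambda]$, and they are at most $\varepsilon/(1-|t|)^2$ for $|t|<1$.

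Put $z_k:=\psi(g_k)-q_k=d_k/\eta_k-r_k$. Since $g_k=\varphi(\psi(g_k))$,
$$g_k-\varphi(q_k)=\lambda_k\circ z_k,$$
where $\lambda_{k,i}\in[\varepsilon,\Lambda]$ is the corresponding secant slope. We take $\lambda_{k,i}=\varepsilon$ if $z_{k,i}=0$.

As $C$ is ordinal, $\theta_k\in M(\varphi(q_k))$, and so $\langle\varphi(q_k),d_k\rangle\ge0$. Therefore
$$\langle g_k,d_k\rangle\ge\eta_k\sum_i\lambda_{k,i}z_{k,i}(z_{k,i}+r_{k,i}),\qquad s(\theta_k)\le L\|d_k\|+\|\lambda_k\circ z_k\|. \tag{A.3}$$

Dropping the indices, we claim that
$$\lambda z(z+r)\ge\tfrac12\lambda z^2-\delta^2/\varepsilon. \tag{A.4}$$
This is clear if $|z|\ge2|r|$. Otherwise, Step 1 gives
$$|z|\le\frac{\varepsilon}{4(|g|+\varepsilon)}=\tfrac14\big(1-|\psi(g)|\big).$$
Between $\psi(g)$ and $q$, we thus have $1-|t|\ge\frac34\varepsilon/(|g|+\varepsilon)$. Hence $\lambda\le2(|g|+\varepsilon)^2/\varepsilon$. Now (A.4) follows from $z(z+r)\ge(z^2-r^2)/2$ and (A.2).

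*Step 3: summation.* With sums over $1\le k\le N$, define
$$Z:=\sum_k\eta_k\sum_i\lambda_{k,i}z_{k,i}^2,\qquad D:=\varepsilon\sum_k\frac{\|d_k\|^2}{\eta_k},\qquad E:=\frac1\varepsilon\sum_k\eta_k\|\delta_k\|^2 .$$
By (A.1) and Young's convolution inequality,
$$E\le\frac{4L^2\bar\eta^2}{(1-\beta)^2\varepsilon^2}\,D\le\frac D{64}.$$
Since $d_k/\eta_k=z_k+r_k$, (A.2) gives $D\le2Z+2E$. Hence $D\le64Z/31$.

We also have $\frac L2\sum_k\|d_k\|^2\le D/32$. Combining $J(\theta_{k-1})-J(\theta_k)\ge\langle g_k,d_k\rangle-\frac L2\|d_k\|^2$ with (A.3) and (A.4), we obtain
$$J(\theta_0)-J(\theta_N)\ge\frac Z2-E-\frac D{32}\ge\frac{25}{62}Z .$$
Finally, (A.3) and $L\bar\eta\le\varepsilon/16$ give
$$\sum_k\eta_ks(\theta_k)^2\le\frac{\varepsilon D}{128}+2\Lambda Z\le\frac{125}{62}\Lambda Z .$$
The last two displays prove (4).

On a box, $M(q)$ depends only on the signs of $q$. We may then use $(|g_k|+\varepsilon)\circ q_k$ in place of $\varphi(q_k)$. This gives $\lambda_{k,i}=|g_{k,i}|+\varepsilon$, which lies in $[\varepsilon,G+\varepsilon]$ and satisfies the bound used for (A.4). The rest is unchanged. ∎

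**Proof of Corollary 1.** The set $C$ is compact and ordinal. The MSE is analytic in $\theta$, so $L$ and $G$ are finite. For a constant learning rate at most $\bar\eta$, (4) gives $s(\theta_k)\to0$. Limit points are stationary because the graph of $M$ is closed. Stability follows from $\theta_k\in C$. ∎

**Proof of Theorem 2.** *(i)* The set $C$ is ordinal by Proposition 1. Since $\|p_k\|_\infty\le G/\varepsilon$ and $\eta_k\to0$, we have $d_k\to0$, and then $\delta_k\to0$ by (A.1). Hence there is $k_0$ beyond which $\eta_k\le\bar\eta$ and the conclusions of Steps 1 and 2 above hold.

Define $Z,D,E$ with sums over $k_0<k\le N$. The terms $l\le k_0$ contribute a geometrically decaying sequence to (A.1). Therefore $E\le D/32+O(1)$, where $O(1)$ is independent of $N$. As in Step 3,
$$D\le\tfrac{32}{15}Z+O(1),\qquad J(\theta_{k_0})-J(\theta_N)\ge\tfrac12Z-\tfrac1{16}D-O(1)\ge\tfrac13Z-O(1).$$
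As $J$ is bounded on $C$, so are $Z,D,E$. Thus $\sum_k\eta_ks(\theta_k)^2<\infty$, which gives $\liminf_k s(\theta_k)=0$.

For $k>k_0$, the increment $J(\theta_k)-J(\theta_{k-1})$ is at most $\eta_k\|\delta_k\|^2/\varepsilon+\frac L2\|d_k\|^2$. This bound is summable, so $J(\theta_k)$ converges. If $J$ is convex, then $J(\theta)-\min_CJ\le s(\theta)\operatorname{diam}C$, and the limit is the minimum.

*(ii)* By Proposition 1, there is $g$ with $M(g)\cap M(\psi(g))=\emptyset$. Let $\theta^\mu$ minimize $J_\mu(\theta):=\frac\mu2\|\theta+g/\mu\|^2$ on $C$. Its gradient there is $g^\mu:=g+\mu\theta^\mu$, and $\theta^\mu\in M(g^\mu)$.

If $\theta^\mu\in M(\psi(g^\mu))$ along a sequence $\mu\to0$, a limit point would belong to both $M(g)$ and $M(\psi(g))$. We can therefore fix $\mu>0$ with $\theta^\mu\notin M(\psi(g^\mu))$.

Suppose that $J_\mu(\theta_k)\to\min_CJ_\mu$. Then $\theta_k\to\theta^\mu$, so $g_k\to g^\mu$ and $p_k\to\psi(g^\mu)$. This contradicts Fact 2. ∎

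**Proof of Theorem 3.** Suppose first that every edge is parallel to an axis. Take $q$ with non-zero entries and a vertex in $M(q)$. The edges leaving this vertex point along vectors $\operatorname{sign}(q_i)\mathbf e_i$, so the vertex minimizes each $q_i\theta_i$ over $C$. Thus $C$ contains every corner of its bounding box and is a box, which is excluded.

There is therefore an edge $\mathcal E=[\theta_0,\theta_0+\ell\alpha]$ with $\alpha=\pm\mathbf e_i\pm\mathbf e_j$, $i\ne j$. Choose $q$ with $M(q)=\mathcal E$ and $q_i\neq0$. Since $\langle q,\alpha\rangle=0$, we may label the indices so that $\alpha_iq_i>0>\alpha_jq_j$. Ordinality gives $\mathcal E\subseteq M(\operatorname{sign}q)$. Set
$$c:=\frac{\psi(G)+\psi(G/2)}2,\qquad \nu:=\frac{\psi(G)-\psi(G/2)}2=\frac{\varepsilon G}{2(G+\varepsilon)(G+2\varepsilon)},$$
$$p:=c\operatorname{sign}q-\nu\alpha,\qquad g:=\psi^{-1}(p),\qquad J(\theta):=\langle g,\theta\rangle .$$
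Then $\alpha_ig_i=G/2$ and $\alpha_jg_j=-G$. Hence $\|g\|_\infty=G$ and $\langle g,\alpha\rangle=-G/2$.

For this loss, $p_k=p$. By (1), $\theta_k=\theta_0+\nu T_k\alpha$ as long as $\nu T_k\le\ell$. The hypothesis $T_N\le2\ell G/\varepsilon$ gives $\nu T_N<\ell$, so $\alpha$ is a feasible direction at every $\theta_k$ with $k\le N$. It follows that
$$s(\theta_k)\ge\frac{|\langle g,\alpha\rangle|}{\|\alpha\|}=\frac G{\sqrt8}.$$
Finally, $J(\theta_0)-J(\theta_N)=\nu T_NG/2$. The ratio of $\sum_k\eta_ks(\theta_k)^2$ to this decrease is at least $G/(4\nu)\ge\Lambda/2$. ∎

**Proof of Proposition 3.** The projection onto $\mathcal F$ acts on each row separately, and we restrict all vectors to the given row. Since $\langle\chi,\omega_0\rangle=\rho$, (1) gives $\Pi(\omega_0+\eta_k\chi)=\omega_0$. By non-expansiveness,
$$\|\omega_k-\omega_0\|\le\|\omega_{k-1}-\omega_0\|+\eta_k\|p_k+\chi\| .$$
The entry $m_{k,i}$ has sign $-\chi_i$, and $\sqrt{v_{k,i}}\ge\gamma$. Thus
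$$|p_{k,i}+\chi_i|=\frac{\big|\sqrt{v_{k,i}}+\varepsilon-|m_{k,i}|\big|}{\sqrt{v_{k,i}}+\varepsilon}\le\frac{\varepsilon+\delta_{k,i}}\gamma .$$
Summing over $k$ and applying (A.1) proves the claim. ∎

**Proof of Theorem 4.** Some corner $c$ of the bounding box of $C$ lies outside $C$. Choose $g$ with non-zero entries such that $c_i$ minimizes $g_i\theta_i$ over that box for every $i$. By density, we may also require $M(g)=\{\theta^*\}$.

Then $\theta_j^*\ne c_j$ for some $j$, so $\theta^*\notin M(\psi(g_j)\mathbf e_j)$. By closedness, there is $\tau>0$ such that
$$\theta^*\notin M(q)\quad\text{whenever}\quad\|q-\psi(g_j)\mathbf e_j\|_\infty\le\tau. \tag{A.5}$$

Let the mini-batch gradients be $g\pm S\sum_{i\ne j}\mathbf e_i$, with $S>\|g\|_\infty$. Let $\xi_k=\pm1$ record the sign used at iteration $k$, and put $\hat\xi_k:=\sum_lw_{k,l}(\beta_1)\xi_l$. Then $p_{k,j}=\psi(g_j)$. For $i\ne j$, we have $m_{k,i}=g_i+S\hat\xi_k$ and $|\sqrt{v_{k,i}}-S|\le|g_i|$. Hence
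$$|p_{k,i}-\hat\xi_k|\le\frac{2|g_i|+\varepsilon}{S-|g_i|}\le\tau$$
once $S$ is large enough. This choice does not depend on $\beta_1$ or $\beta_2$.

The sequence $\tilde\xi_k:=(1-\beta_1^k)\hat\xi_k$ satisfies
$$|\hat\xi_k-\tilde\xi_k|\le\beta_1^k,\qquad \sum_{k\le N}\tilde\xi_k=\sum_{k\le N}\xi_k-\frac{\beta_1}{1-\beta_1}\tilde\xi_N .$$
The signs cancel in each epoch, so the partial sums of $\hat\xi_k$ are bounded. By Abel summation, so are those of $\eta_k\hat\xi_k$. Every limit point of $T_N^{-1}\sum_{k\le N}\eta_kp_k$ is therefore within $\tau$ of $\psi(g_j)\mathbf e_j$ in the infinity norm.

If $J(\theta_k)\to\min_CJ$, then $\theta_k\to\theta^*$, and Fact 2 contradicts (A.5). ∎

**Proof of Proposition 4.** Let $\theta_0$ have $W_{\tilde h}=I$, $R_{\tilde h}=\operatorname{diag}(\rho,0)$ and $W_y=(1,0)$, with all other parameters zero. The left side of (3), evaluated at its norms, is $1/2+\rho/4<1$, so the network is δISS. Write $R$ for $R_{\tilde h}$, and let $\mathbf e_{11},\mathbf e_{12}$ be the coordinate vectors of $R_{11},R_{12}$.

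*Step 1: these two vectors lie in the span of the output gradients.* Take inputs $u_0=(a,b)$ and $u_1=(c,0)$, with $a,b,c\in[-1,1]$. A dot denotes differentiation at $\theta_0$ along a parameter direction. It suffices to show that $\dot y_0=\dot y_1=0$ for all such inputs forces $\dot R_{11}=\dot R_{12}=0$.

Put $A=\tanh a$, $B=\tanh b$ and $H=\tanh(c+\rho A/4)$. Then
$$h_1=(A/2,\ B/2),\qquad h_2=(A/4+H/2,\ B/4).$$
Both $\dot y_0$ and $\dot y_1$ are polynomials in $a,b,c,A,B,H$. These six functions are algebraically independent, since $a$, $b$ and $c+\rho A/4$ are independent variables and $\tanh$ is transcendental. The two polynomials therefore vanish formally. We may set their first three variables to zero, which removes the variations of the input weights.

With $\zeta:=\dot b_{f,1}/4$, we get
$$\dot y_0=\zeta A+\tfrac12(1-A^2)\dot b_{\tilde h,1}+\tfrac12\dot W_{y,1}A+\tfrac12\dot W_{y,2}B+\dot b_y .$$
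Hence $\dot b_{\tilde h,1}=\dot W_{y,2}=\dot b_y=0$ and $\dot W_{y,1}=-2\zeta$. Substituting these values gives
$$\dot y_1=(F-\zeta)H-\tfrac12FA+\tfrac12(1-H^2)P,$$
where
$$F:=\zeta+\tfrac18(\dot R_{f,11}A+\dot R_{f,12}B),\qquad P:=\tfrac14(\dot R_{11}A+\dot R_{12}B)+\tfrac\rho2(F+\zeta)A .$$
The coefficients of $H^2$, $H$ and $1$ give, in turn, $P=0$, $F=\zeta$ and $\zeta=0$. Thus $\dot R_{11}=\dot R_{12}=0$.

*Step 2: the dataset.* Choose finitely many of these input sequences whose output gradients span a space containing $\mathbf e_{11}$ and $\mathbf e_{12}$. Use them in both mini-batches. The gradient of the MSE is a linear combination of the output gradients, with coefficients proportional to the residuals. We can therefore choose the output samples so that the two mini-batch gradients at $\theta_0$ are
$$-\gamma\mathbf e_{11}\qquad\text{and}\qquad-\gamma\mathbf e_{11}-(2\gamma+2\sqrt2S)\,\mathbf e_{12},\qquad \gamma:=200\varepsilon .$$
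The residuals can be taken linear in $(\gamma,S)$, and the predictions have magnitude below $3/4$. This proves the statement on the range of the outputs. Along the feasible direction $\mathbf e_{12}-\mathbf e_{11}$, the full loss has derivative $-\sqrt2S$, which proves (i).

*Step 3: the iterates do not move.* Suppose that $\theta_l=\theta_0$ for $l<k$. Let $a_k$ and $b_k$ be the sums of $w_{k,l}(\beta_1)$ and $w_{k,l}(\beta_2)$, respectively, over the iterations $l\le k$ that use the second mini-batch.

The $R_{11}$ entry of $p_k$ is $-200/201$. The $R_{12}$ entry is zero for $k=1$ and has magnitude at most $a_k/\sqrt{b_k}$ for $k\ge2$. All other entries vanish. By (1), it suffices to show that $a_k\le0.995\sqrt{b_k}$ for $k\ge2$.

For a decay factor $b$, each mini-batch receives a fraction between $b/(1+b)$ and $1/(1+b)$ of the weight of a complete epoch. For odd $k\ge3$, the last iteration has weight at most $1/(1+b+b^2)$. There are three cases.

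- If $k$ is even, then $a_k\le10/19$ and $b_k\ge0.4997$.
- If $k\geq3$ is odd and uses the first mini-batch, then $a_k\le10/19$ and $b_k\ge0.33$.
- If $k\geq3$ is odd and uses the second mini-batch, then $a_k\le(10+9/2.71)/19<0.702$ and $b_k\ge0.4997$.

The required inequality holds in each case, so $\theta_k=\theta_0$. ∎

## References

[1] S. De Carli, D. Previtali, M. Mazzoleni, F. Previdi. Stability properties of Minimal Gated Unit neural networks. arXiv:2603.03017, 2026.

[2] G.-B. Zhou, J. Wu, C.-L. Zhang, Z.-H. Zhou. Minimal gated unit for recurrent neural networks. *Int. J. Automation and Computing* 13, 2016.

[3] F. Bonassi, M. Farina, R. Scattolini. On the stability properties of Gated Recurrent Units neural networks. *Systems & Control Letters* 157, 2021.

[4] E. Terzi, F. Bonassi, M. Farina, R. Scattolini. Learning model predictive control with long short-term memory networks. *Int. J. Robust and Nonlinear Control* 31, 2021.

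[5] S. Kanai, Y. Fujiwara, S. Iwamura. Preventing gradient explosions in gated recurrent units. *NeurIPS*, 2017.

[6] J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.

[7] D. P. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

[8] D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control and Optimization* 20, 1982.

[9] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

[10] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[11] P. Melchior, R. Joseph, F. Moolekamp. Proximal Adam: robust adaptive update scheme for constrained optimization. arXiv:1910.10094.

[12] J. Yun, A. C. Lozano, E. Yang. A general family of stochastic proximal gradient methods for deep learning. arXiv:2007.07484.

[13] S. Sahu, A. Sarkar, C. J. Hogan, M. T. Wells. Adapt or forget: provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269, 2026.

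[14] F. D. J. Dunstan, D. J. A. Welsh. A greedy algorithm for solving a certain class of linear programmes. *Mathematical Programming* 5, 1973.

[15] A. Bouchet, W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Mathematics* 8, 1995.

[16] F. Ardila, F. Castillo, C. Eur, A. Postnikov. Coxeter submodular functions and deformations of Coxeter permutohedra. arXiv:1904.11029.

[17] M. H. H. Schoot Uiterkamp. A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Mathematics of Operations Research* 50, 2025.

[18] L. Balles, P. Hennig. Dissecting Adam: the sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
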